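\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\tO}{\widetilde{\mathcal{O}}}
\newcommand{\hn}{\widehat{\nabla}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\alg}{\texttt{CurvFedSAM}}
\DeclareMathOperator{\prox}{prox}

\title{Optimal Rates for Federated Sharpness Aware Minimization\\ at a Fixed Radius}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Sharpness Aware Minimization (SAM) is widely used in Federated Learning (FL) to train models that tolerate weight perturbations of radius $\rho$. However, the convergence theorems for \texttt{FedSAM} and its successors either shrink $\rho$ with the number of rounds or leave a squared stationarity error of order $L^2\rho^2$. At that accuracy the SAM objective cannot be told apart from the ordinary loss. We propose \alg, a stochastic gradient algorithm for the exact, nonsmooth SAM objective with arbitrarily heterogeneous clients. For $L$-smooth minibatch losses and $M$-Lipschitz population Hessians, its error after $R$ rounds has leading terms
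$\tO(L\rho(\sigma+L\rho)\sqrt{m/(RKS)})+\cO(\min\{L^2\rho^2,LM\rho^3\})$.
Here $S$ clients use $K$ minibatches of variance $\sigma^2$ per round, and $m$ is the number of separate perturbations. We prove matching lower bounds for $\sigma\ge L\rho$. In particular, at a fixed radius, linear speedup holds for a shared perturbation and is impossible when every client has its own.
\end{abstract}

\section{Introduction}
In FL, a server trains one model on data that remain with $N$ clients. Since the clients have different distributions, a model in a sharp valley of the average loss can serve many of them poorly. Qu et al.\ \cite{qu} and Caldarola et al.\ \cite{caldarola} therefore brought SAM \cite{foret} to FL, replacing each loss by its maximum over a ball of radius $\rho$. The main theorem of \cite{qu} states that \texttt{FedSAM} converges at rate $\cO(1/\sqrt{RKN})$ with full participation and $\cO(\sqrt{K/(RS)})$ with partial participation. It assumes bounded heterogeneity, smoothness of the maximized losses, and $\rho=\cO(R^{-1/2})$.

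\textbf{Motivation.} In practice the radius is a tuned constant; the default in the experiments of \cite{qu} is $0.5$. Moreover, the SAM objective and the ordinary loss differ by an $L\rho$-Lipschitz function. Any stationarity guarantee at a level above $L\rho$ is thus also met by methods that ignore sharpness. Below this level, the inner maximization is nonconcave, the outer minimization is nonconvex and nonsmooth, and both are observed through noise. We ask how fast, and how far, a federated algorithm can converge there.

\textbf{Contributions.}
(1) We give a convergence theorem for the exact objective at any radius, with full or partial participation and no heterogeneity bound (Theorem~\ref{thm:main}). At a fixed radius, the squared error decays as $\tO(R^{-1/2})$ down to a floor of order $\min\{L^2\rho^2,LM\rho^3\}$. With enough local work, any accuracy $\epsilon$ above the floor takes $\tO(\epsilon^{-2})$ rounds, as for gradient descent on a smooth loss.

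(2) We show that the leading stochastic term (for $\sigma\ge L\rho$, up to logarithms) and the floor are optimal among all algorithms (Theorem~\ref{thm:lower}). This determines when linear speedup is possible. It also shows that the largest radius compatible with total error $R^{-1/2}$ has order $R^{-1/6}$.

(3) We show that a new algorithm is needed. \texttt{FedSAM} and \texttt{MoFedSAM} have worst-case error $\Omega(L^2\rho^2)$ even on noiseless convex quadratics, where our floor is zero (Proposition~\ref{prop:span}).

\textbf{Related work.} Later federated SAM methods align local and global perturbations \cite{smoo,lesam,nsam,vssam}. \texttt{FedSMOO} \cite{smoo} has error $\cO(1/R+L^2\rho^2)$ with exact local solves, and \texttt{FedNSAM} \cite{nsam} takes $\rho=R^{-1/2}$. The largest radius that we know of is $\rho=\cO((RKS)^{-1/4})$, for \texttt{FedVSSAM} \cite{vssam}. The recent overview \cite{suntao} notes that a guarantee for the robust objective at a fixed radius would need a separate argument. Si and Yun \cite{siyun} study the limits of constant-radius SAM as a minimizer of the ordinary loss.

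The closest work is that of Ostrovskii, Barazandeh and Razaviyayn \cite{obr} on general min-max problems with a small maximization domain. They show that a quadratic model of the inner problem preserves $\epsilon$-stationarity up to diameter $\epsilon^{2/3}$, and that this reduction can fail beyond it. The exponent in our floor is therefore theirs. Their algorithm is centralized, uses exact higher-order derivatives, and has complexity $\cO(\epsilon^{-13/3})$. For SAM at the same radius, we need $\tO(\epsilon^{-2})$ exact gradients or $\tO(\epsilon^{-3})$ stochastic ones. Making the inner problem concave is not enough to obtain these rates. On general nonconvex-concave problems, zero-respecting methods need $\Omega(\rho\epsilon^{-3})$ exact or $\Omega(\rho^2\epsilon^{-6})$ bounded-variance gradients \cite{wu}.

We use several known tools: the convex reformulation of the trust-region subproblem \cite{honguyen,wangxia}, alternation between negative curvature steps and almost convex subproblems \cite{carmon}, curvature search by gradient differences \cite{neon} with a coupling argument as in \cite{jin}, recursive gradient estimates \cite{sarah,spider}, the median trick \cite{ny}, and stochastic extragradient \cite{jnt}. The main new observation is that negative curvature of the \emph{ordinary} loss gives descent for the nonsmooth \emph{SAM} objective. As a result, the inner problems have to be solved to high accuracy only once.

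\section{Preliminaries and Proposed Algorithm}
\subsection{\texttt{FedSAM} Objective}
Client $i$ has loss $F_i(w)=\E_\xi F_i(w,\xi)$ on $\mathbb R^d$, and $F=\frac1N\sum_iF_i$. Split the clients into $m$ groups of equal size, and let $\phi_j$ be the average loss of group $j$. For $\rho>0$, we minimize
\begin{equation}\label{eq:obj}
f(w)=\frac1m\sum_{j=1}^m f_j(w),\qquad f_j(w)=\max_{\|\delta\|\le\rho}\phi_j(w+\delta).
\end{equation}
The case $m=N$ is the \texttt{FedSAM} objective, with one perturbation per client. The case $m=1$ is the worst-case global loss. Both appear in \cite[Eq.~(2)]{qu}. We start from a point $w^0$ with $f(w^0)-\inf f\le\Delta$.

In each round, a fresh uniformly random set of $S$ clients is active. An active client draws at most $K$ independent minibatches and exchanges $\cO(1)$ vectors with the server. As in \texttt{FedSAM}, it may evaluate the gradient of each minibatch at two points.

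The function $f$ need not be differentiable: the loss $w^2/2$ gives $(|w|+\rho)^2/2$. For $L$-smooth losses, however, $f+\frac L2\|\cdot\|^2$ is convex. We therefore use the gradient norm of the Moreau envelope \cite{dd},
\[
\G(w)=2L\|w-\prox(w)\|,\qquad \prox(w)=\arg\min_y\{f(y)+L\|y-w\|^2\}.
\]
If $f$ is $L$-smooth, as assumed in \cite{qu}, then $\frac12\G\le\|\nabla f\|\le\frac32\G$. So $\G$ extends the usual criterion. By the \emph{error} we mean $\G^2$.

\subsection{\alg{} Algorithm}
\texttt{FedSAM} linearizes the inner problem. We instead estimate the top Hessian eigenvalue of $\phi_j$ at the current model $z$, take $\lambda_j\ge0$ slightly above it, and use
\begin{equation}\label{eq:psi}
\psi_j(w,\delta)=\phi_j(w+\delta)+\tfrac{\lambda_j}{2}(\rho^2-\|\delta\|^2).
\end{equation}
Near $z$, this function is concave in $\delta$ and its maximum is close to $f_j(w)$. Algorithm~\ref{alg} has three subroutines, specified in Appendix~\ref{app:key}:
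\begin{itemize}
\item \texttt{Track} maintains estimates $g_j$ of $\nabla\phi_j(z)$ as $z$ moves.
\item \texttt{Eig}$(\phi,z,\tau)$ returns the top eigenvalue of $\nabla^2\phi(z)$ to accuracy $\tau$, and a direction that nearly attains it.
\item \texttt{Ball}$(z,\gamma)$ uses \eqref{eq:psi} to minimize $h_z(w)=f(w)+\frac\mu2\|w-z\|^2$ over $\|w-z\|\le\rho$, to accuracy $\gamma$.
\end{itemize}
All three use only stochastic gradients, and the clients keep no state.

\begin{algorithm}[t]
\caption{\alg{} for a target accuracy $\epsilon<8L\rho$.}\label{alg}
\begin{algorithmic}[1]
\STATE Set $z=w^0$, $\mu=\epsilon/(32\rho)$, $\gamma_0=\mu\rho^2/64$ and $\gamma_1=\mu^2\rho^2/(16L)$.
\STATE Start \texttt{Track} with accuracy $\gamma_0/(16\rho)$. Pass it every move of $z$, in pieces of length at most $\rho$.
\LOOP
\STATE $(\theta,v)=\texttt{Eig}(-F,z,\mu/8)$.
\IF{$\theta\ge\mu/4$}
\STATE Choose the sign of $v$ so that $\ip{v}{\sum_jg_j}\le0$, and set $z\gets z+(96L\rho/\mu)v$.
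\ELSE
\STATE $\bar w=\texttt{Ball}(z,\gamma_0)$. If $\|\bar w-z\|\le\rho/4$, leave the loop. Otherwise set $z\gets\bar w$.
\ENDIF
\ENDLOOP
\STATE Estimate each $\nabla\phi_j(z)$ afresh to accuracy $\gamma_1/(16\rho)$, and return $\hat w=\texttt{Ball}(z,\gamma_1)$.
\end{algorithmic}
\end{algorithm}

For $\epsilon\ge8L\rho$, sharpness can be ignored, and \alg{} is the normalized method of \cite{spider}. It tracks $g\approx\nabla F(z)$ to accuracy $\epsilon/16$ and returns $z$ if $\|g\|\le\epsilon/4$. Otherwise it moves a distance $\epsilon/(16L)$ along $-g$ and repeats.

\section{Theoretical Analysis}
\begin{assumption}[Smoothness]\label{a1}
For all $i$ and $\xi$, the map $\nabla F_i(\cdot,\xi)$ is $L$-Lipschitz.
\end{assumption}
\begin{assumption}[Bounded variance]\label{a2}
For all $i$ and $w$, $\E\nabla F_i(w,\xi)=\nabla F_i(w)$ and $\E\|\nabla F_i(w,\xi)-\nabla F_i(w)\|^2\le\sigma^2$.
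\end{assumption}
\begin{assumption}[Lipschitz Hessian]\label{a3}
Each $\nabla^2F_i$ is $M$-Lipschitz in operator norm. The value $M=\infty$ is allowed and means that this assumption is dropped.
\end{assumption}

In contrast to \cite{qu}, we assume neither bounded heterogeneity nor smoothness of $f_j$. On the other hand, we require smoothness of each minibatch loss, and we bound the variance of the gradient itself instead of its direction. A finite $M$ is used only to go below $L^2\rho^2$, which is impossible without it by Theorem~\ref{thm:lower}. Write
\[
\bar\Delta=\Delta+L\rho^2,\qquad \bar\sigma=\sigma+L\rho,\qquad T=\frac{RKS}{m},\qquad \B=\min\{L^2\rho^2,LM\rho^3\}.
\]
The notation $\tO$ hides absolute constants and powers of logarithms of $d$, $N$, $1/p$ and $L\bar\Delta/\epsilon^2$ (or $R$), where $p$ is the failure probability.

\subsection{Convergence Analysis of \alg}
The following theorem is proved in Appendix~\ref{app:upper}.

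\begin{theorem}\label{thm:main}
Let Assumptions~\ref{a1}--\ref{a3} hold. Let $K\ge1$, $1\le S\le N$ and $p\in(0,1)$, and let $\epsilon>0$ satisfy $\epsilon^2\ge\min\{64L^2\rho^2,\,2^{19}LM\rho^3\}$. With probability at least $1-p$, \alg{} returns $\hat w$ with $\G(\hat w)\le\epsilon$ within
\begin{equation}\label{eq:rounds}
\tO\bigg(\frac NS\Big(1+\frac{L\bar\Delta}{\epsilon^2}\Big)+\frac{m}{KS}\Big(\frac{\sigma^2}{\epsilon^2}+\frac{L\Delta\bar\sigma}{\epsilon^3}+\frac{L^2\rho^2\bar\sigma^2}{\epsilon^4}\Big)\bigg)
\end{equation}
rounds. If $\epsilon\ge8L\rho$, the factor $m$ can be replaced by $1$. Consequently, for every $\rho>0$, a budget of $R$ rounds gives, with probability at least $1-p$,
\begin{equation}\label{eq:rate}
\G(\hat w)^2\le\tO\bigg(\frac{L\rho\bar\sigma}{\sqrt T}+\Big(\frac{L\Delta\bar\sigma}{T}\Big)^{2/3}+\frac{\sigma^2}{T}+\frac{NL\bar\Delta}{SR}\bigg)+\cO(\B).
\end{equation}
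\end{theorem}

\begin{remark}
Let $M<\infty$, and fix all parameters except $R$ and $\rho\le1$. Since $\rho R^{-1/2}\le\rho^3+R^{-3/4}$, the bound \eqref{eq:rate} is $\tO(R^{-2/3}+\rho^3)$. The rate $R^{-1/2}$ thus holds up to $\rho=R^{-1/6}$, against $R^{-1/2}$ in \cite{qu} and $R^{-1/4}$ in \cite{vssam}. At the radius of \cite{qu}, the case $\epsilon\ge8L\rho$ gives $\tO((RKS)^{-2/3}+N/(SR))$. That case is standard variance reduction; the new content of the theorem is the range $\epsilon<8L\rho$.
\end{remark}

\begin{remark}
The $\epsilon^{-4}$ term in \eqref{eq:rounds} does not contain $\Delta$, because it is paid only in the last line of Algorithm~\ref{alg}. With full participation and large $K$, the number of rounds is $\tO(1+L\bar\Delta/\epsilon^2)$. With exact gradients no averaging is needed, and this bound holds already for $K=1$.
\end{remark}

\subsection{Lower Bounds}
The next theorem applies to every randomized algorithm that runs for $R$ rounds in our protocol. The proofs for this subsection are in Appendix~\ref{app:lower}.

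\begin{theorem}\label{thm:lower}
Fix an algorithm with output $\hat w$, and let $\Delta\ge L\rho^2$. In each case below, there is an instance satisfying Assumptions~\ref{a1}--\ref{a3} on which the stated inequality holds with probability at least $1/3$.
\begin{enumerate}
\item[(a)] If $d\ge m$ and $\sqrt T\ge m\sigma/(4L\rho)$, then $\G(\hat w)^2\ge L\rho\sigma/(32\sqrt T)$. The losses are convex quadratics.
\item[(b)] If $d\ge2^{13}\log(4RKS+2)$, then $\G(\hat w)^2\ge c\B$ for an absolute constant $c>0$. The losses are convex, identical and noiseless.
\end{enumerate}
\end{theorem}

\begin{remark}
Let $\sigma\ge L\rho$ and $\Delta\ge L\rho^2$, and let $d$ satisfy both conditions above. Once $R$ exceeds a threshold independent of $M$ and $d$, the two theorems show that the best error attainable with probability $3/4$ is, up to logarithms,
\[
L\rho\sigma\sqrt{\frac{m}{RKS}}+\min\{L^2\rho^2,LM\rho^3\}.
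\]
For a shared perturbation, the first term has linear speedup in $S$. For the \texttt{FedSAM} objective with full participation, it equals $L\rho\sigma/\sqrt{RK}$ whatever $N$ is. Hence the $1/\sqrt{RKN}$ rate of \cite{qu} cannot extend to a fixed radius for any algorithm. Part (b) also shows that the radius $R^{-1/6}$ cannot be enlarged when $M>0$.
\end{remark}

\begin{proposition}\label{prop:span}
Let $d=m=N=2$. Consider any method whose queries and output lie in $w^0$ plus the span of the gradients seen so far, such as \texttt{FedSAM} or \texttt{MoFedSAM} with any hyperparameters. There are noiseless convex quadratic losses, with $\Delta\le L\rho^2$, for which $\G(\hat w)\ge L\rho/18$ with probability at least $1/2$.
\end{proposition}

\section{Conclusion}
We have extended the convergence theory of federated SAM from a vanishing radius to any radius, and identified its leading stochastic term and its floor. We do not claim optimality of the lower-order terms in \eqref{eq:rate}, including the factor $N/S$, or of the leading term when $\sigma\ll L\rho$. The results assume exact arithmetic and known problem parameters, and the constants are not optimized. A practical implementation is left for future work.

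\appendix
\section{Preliminary Lemmas}

\begin{lemma}[Sharpness term]\label{lem:sharp}
The function $f-F$ is $L\rho$-Lipschitz, and $\G(w)\le2\|\nabla F(w)\|+2L\rho$.
\end{lemma}
\begin{proof}
For $\|\delta\|\le\rho$, the gradient of $w\mapsto\phi_j(w+\delta)-\phi_j(w)$ has norm at most $L\rho$. Maxima and averages preserve this Lipschitz constant. Optimality of $q=\prox(w)$ then gives $\|\nabla F(q)+2L(q-w)\|\le L\rho$. Since $\|\nabla F(q)-\nabla F(w)\|\le\G(w)/2$, the inequality follows.
\end{proof}

\begin{lemma}[{\cite[Theorem 3.5]{pinelis}}]\label{lem:pin}
Let $X_1,\dots,X_n$ be martingale differences in a Euclidean space, with $\|X_k\|\le c_k$ for constants $c_k$. Then $\|\sum_kX_k\|\le(2\ell\sum_kc_k^2)^{1/2}$ except with probability $2e^{-\ell}$.
\end{lemma}

\begin{lemma}[{\cite[Lemma 2.2]{ball}}]\label{lem:cap}
If $v$ is uniform on the unit sphere of $\mathbb R^d$, $x\ne0$ and $0\le t<1$, then $\mathbb P(\ip{x}{v}\ge t\|x\|)\le e^{-dt^2/2}$.
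\end{lemma}

\section{Convergence Analysis for \alg}\label{app:upper}
\subsection{Description of the Subroutines and Key Lemmas}\label{app:key}
Let $\ell\ge1$ be an integer, to be fixed at the end. Let $\phi$ be one of $\phi_1,\dots,\phi_m$ or $\pm F$. In a \emph{batch of size $b$}, all clients that make up $\phi$ draw the same number of fresh minibatches, the smallest number for which the total $b'$ is at least $b$. Let $\hn\phi$ be the resulting average gradient. Assumptions~\ref{a1} and \ref{a2} give:
\begin{itemize}
\item[(B1)] $\hn\phi$ is $L$-Lipschitz and unbiased, with variance at most $\sigma^2/b$.
\item[(B2)] The error of $\hn\phi(x)-\hn\phi(x')$ is a sum of $b'$ independent centered terms, each of norm at most $2L\|x-x'\|/b'$. Its second moment is at most $L^2\|x-x'\|^2/b$.
\end{itemize}
An \emph{exchange of size $b$} evaluates one such batch at one or two points, either for $\pm F$ or for all groups in parallel. We first count the number $\mathsf E$ of exchanges and their total size $\mathsf Q$, and convert these to rounds afterwards.

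\begin{lemma}[\texttt{Track}]\label{lem:track}
Let $a,r>0$, and let $z_0,\dots,z_J$ be chosen adaptively with $\|z_k-z_{k-1}\|\le r$. There are online estimates $g^k$, each of which satisfies $\|g^k-\nabla\phi(z_k)\|\le a$ except with probability $3e^{-\ell}$, at cost
\[
\mathsf E=\cO(\ell(J+1)),\qquad \mathsf Q=\cO\Big(\ell\Big(J+1+\frac{\sigma^2+JLr(\sigma+Lr)}{a^2}\Big)\Big).
\]
\end{lemma}
\begin{proof}
Put $q=\lceil1+\sigma/(Lr)\rceil$. When $q$ divides $k$, evaluate $8\ell$ batches of size $1+\lceil144\sigma^2/a^2\rceil$ at $z_k$. By (B1), each value is within $a/6$ of $\nabla\phi(z_k)$ with probability at least $3/4$. By Hoeffding's inequality, this holds for more than half of them, except with probability $e^{-\ell}$. Let $g^k$ be a value within $a/3$ of more than half of the values. On the good event it exists and has error at most $a/2$.

For other $k$, set $g^k=g^{k-1}+\hn\phi(z_k)-\hn\phi(z_{k-1})$ with batch size $b=\lceil32q\ell L^2r^2/a^2\rceil$. By (B2) and Lemma~\ref{lem:pin}, the error added since the last restart is at most $(8\ell qL^2r^2/b)^{1/2}\le a/2$, except with probability $2e^{-\ell}$. There are at most $1+J/q$ restarts and $\sigma^2/q\le\sigma Lr$, which gives the cost.
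\end{proof}

\begin{lemma}[\texttt{Eig}]\label{lem:eig}
Let $M<\infty$, $H=\nabla^2\phi(z)$ and $0<\tau\le L$. Put $n=\lceil16(L/\tau)\log(4096d)\rceil$. At cost $\mathsf E=\cO(\ell n)$ and $\mathsf Q=\cO(\ell^2n^2)$, one can find $\theta$ and a unit vector $v$ such that, except with probability $\cO(\ell)e^{-\ell}$,
\[
|\theta-\lambda_{\max}(H)|\le\tau,\qquad|\theta-v^\top Hv|\le\tau.
\]
\end{lemma}
\begin{proof}
Fix $r_0>0$ with $Mr_0\le L/(8n)$. A \emph{trial} draws $u_0$ uniformly from the sphere of radius $r_0$ and runs
\[
u_{t+1}=\tfrac34u_t+\tfrac1{4L}\big(\hn\phi(z+u_t)-\hn\phi(z)\big),\qquad 0\le t<n,
\]
with fresh batches of size $64n$. It returns $u_t/\|u_t\|$ for a uniformly random $t<n$. By (B1), $\frac12\|u_t\|\le\|u_{t+1}\|\le\|u_t\|$, so $0<\|u_t\|\le r_0$.

The matrix $A=\frac34I+H/(4L)$ has spectrum in $[\frac12,1]$. Let $\alpha$ be its top eigenvalue, with unit eigenvector $v_1$. Consider a second run $u'_t$ with the same batches and $\|u'_0\|\le r_0$, and put $e_t=\alpha^{-t}(u_t-u'_t)$. With $\E_t$ denoting expectation given the past, Assumption~\ref{a3} and (B2) give
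\[
e_{t+1}=\alpha^{-1}Ae_t+\beta_t+\zeta_t,\qquad
\|\beta_t\|\le\frac{\|e_t\|}{16n},\quad \E_t\zeta_t=0,\quad \E_t\|\zeta_t\|^2\le\frac{\|e_t\|^2}{256n},
\]
where $\beta_t$ is determined by the past. Hence
\begin{equation}\label{eq:step}
\E_t\|e_{t+1}\|^2\le\alpha^{-2}\|Ae_t\|^2+\frac{\|e_t\|^2}{4n}.
\end{equation}
In particular, given the starting points, $\E\|e_t\|^2\le2\|e_0\|^2$ for $t\le n$.

\emph{The norm cannot decay too fast.} Take the reflection $u'_0=u_0-2\ip{u_0}{v_1}v_1$, so that $e_0$ is parallel to $v_1$. Given $u_0$,
\[
\E|\ip{v_1}{e_n-e_0}|\le\sum_t\E\|\beta_t\|+\Big(\sum_t\E\|\zeta_t\|^2\Big)^{1/2}\le\frac{\sqrt2}{8}\|e_0\|.
\]
By Markov's inequality, $\|e_n\|\ge\|e_0\|/4$ with conditional probability at least $3/4$. The variable $\ip{u_0}{v_1}^2/r_0^2$ has mean $1/d$ and second moment at most $3/d^2$. By the Paley--Zygmund inequality, $\|e_0\|\ge r_0/\sqrt d$ with probability at least $3/16$. On both events, one of $u_n,u'_n$ has norm at least $\alpha^nr_0/(8\sqrt d)$. The two runs have the same law, so
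\begin{equation}\label{eq:growth}
\mathbb P\big(\alpha^{-2n}\|u_n\|^2\ge r_0^2/(64d)\big)\ge9/128.
\end{equation}

\emph{Slow decay forces a good direction.} Define
\[
c_t=1-\frac{\|Au_t\|^2}{\alpha^2\|u_t\|^2}\in[0,1],\qquad Z_t=\alpha^{-2t}\|u_t\|^2\exp\Big(\sum_{s<t}c_s\Big).
\]
Inequality \eqref{eq:step} with $u'\equiv0$ gives $\E_tZ_{t+1}\le(1-c_t+\frac1{4n})e^{c_t}Z_t\le e^{1/(4n)}Z_t$. So $\E Z_n\le2r_0^2$ and $\mathbb P(Z_n>64r_0^2)\le1/32$. Together with \eqref{eq:growth}, this yields $\sum_{t<n}c_t\le\log(4096d)$ with probability at least $1/32$. The returned index therefore has $c_t\le2\log(4096d)/n$ with probability at least $1/64$. Since $A^2\preceq\alpha A$, the returned vector satisfies $v^\top Av\ge\alpha(1-c_t)$, and thus
\[
v^\top Hv\ge\lambda_{\max}(H)-4Lc_t\ge\lambda_{\max}(H)-\tau/2.
\]

\emph{Selection.} Among $64\ell$ independent trials, one succeeds except with probability $e^{-\ell}$. Score each returned vector by $\ip{v}{\hn\phi(z+r_0v)-\hn\phi(z)}/r_0$, using a fresh batch of size $\lceil128\ell L^2/\tau^2\rceil$. As an estimate of $v^\top Hv$, the score has bias at most $Mr_0/2\le\tau/4$. By Lemma~\ref{lem:pin}, it deviates from its mean by at most $\tau/4$, except with probability $2e^{-\ell}$. Return the best score $\theta$ and its vector.
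\end{proof}

\begin{lemma}[Concave inner problem]\label{lem:conc}
Let $\Lambda_j=\lambda_{\max}(\nabla^2\phi_j(z))$, $2M\rho\le\tau$ and $|\theta_j-\Lambda_j|\le\tau$. Let $\lambda_j$ be the projection of $\theta_j+2\tau$ onto $[0,L]$. For $\|w-z\|\le\rho$, the function $\psi_j(w,\cdot)$ is concave on $\|\delta\|\le\rho$, and
\[
f_j(w)\le\max_{\|\delta\|\le\rho}\psi_j(w,\delta)\le f_j(w)+2\tau\rho^2.
\]
\end{lemma}
\begin{proof}
We have $\|\nabla^2\phi_j(w+\delta)-\nabla^2\phi_j(z)\|\le\tau$. So $\nabla^2\phi_j(w+\delta)\preceq\min\{L,\Lambda_j+\tau\}I\preceq\lambda_jI$, which gives concavity. The first inequality holds because $\lambda_j\ge0$, and the second is trivial if $\lambda_j=0$.

Otherwise $\lambda_j-4\tau\le\Lambda_j-\tau$. Fix $\delta$, and consider the chord of the ball through $\delta$ parallel to a top eigenvector of $\nabla^2\phi_j(z)$. On this chord,
\[
x\mapsto\phi_j(w+x)+\tfrac12(\lambda_j-4\tau)(\rho^2-\|x\|^2)
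\]
is convex. At both endpoints it equals $\phi_j(w+x)\le f_j(w)$. Its value at $\delta$ is therefore at most $f_j(w)$, which gives the second inequality.
\end{proof}

\begin{lemma}[\texttt{Ball}]\label{lem:ball}
Let $0<\mu\le L$ and $\gamma>0$. Suppose that
\[
\nabla^2F(z)\succeq-(\mu/2-2M\rho)I,\qquad 8M\rho^3\le\gamma\le L\rho^2,\qquad \max_j\|g_j-\nabla\phi_j(z)\|\le\frac{\gamma}{16\rho}.
\]
Then $h_z$ is $\frac\mu2$-strongly convex on $\|w-z\|\le\rho$. Put $n=\lceil204L\rho^2/\gamma\rceil$. Except with probability $\cO(m\ell+n)e^{-\ell}$, one can find a $\gamma$-minimizer of $h_z$ on this ball. The cost is $\mathsf E=\cO(n)$ and $\mathsf Q=\cO(n^2)$, up to powers of $\ell$ and $\log(2d)$.
\end{lemma}
\begin{proof}
For fixed $\delta_1,\dots,\delta_m$ of norm at most $\rho$, the Hessian of $\frac1m\sum_j\phi_j(w+\delta_j)+\frac\mu2\|w-z\|^2$ on the ball is at least $\nabla^2F(z)+(\mu-2M\rho)I\succeq\frac\mu2I$. The function $h_z$ is the maximum of these functions, which proves the first claim.

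Run \texttt{Eig} for all groups with $\tau=\gamma/(4\rho^2)$, and choose $\lambda_j$ as in Lemma~\ref{lem:conc}. Then
\[
\Psi(w,\delta)=\frac1m\sum_j\psi_j(w,\delta_j)+\frac\mu2\|w-z\|^2
\]
is convex-concave on $\mathcal Y=\{(w,\delta):\|w-z\|\le\rho,\ \|\delta_j\|\le\rho\}$, and
\begin{equation}\label{eq:sandwich}
h_z(w)\le\max_\delta\Psi(w,\delta)\le h_z(w)+\gamma/2.
\end{equation}
Use the Euclidean structure with squared norm $\|w\|^2+\frac1m\sum_j\|\delta_j\|^2$. Every point of $\mathcal Y$ is within $\sqrt2\rho$ of $x_1=(z,0)$. The descent-ascent field of $\Psi$ is
\[
V(w,\delta)=\Big(\frac1m\sum_j\nabla\phi_j(w+\delta_j)+\mu(w-z),\ \big(\lambda_j\delta_j-\nabla\phi_j(w+\delta_j)\big)_j\Big).
\]
Its gradient terms form a $2L$-Lipschitz map and its affine terms an $L$-Lipschitz map, so $V$ is $3L$-Lipschitz.

Define $\widehat V$ by replacing $\nabla\phi_j(w+\delta_j)$ with $g_j+\hn\phi_j(w+\delta_j)-\hn\phi_j(z)$, using fresh batches of size $b=2n\ell$ at every evaluation. Then $\widehat V=V+\beta+\zeta$, where $\beta$ is a fixed vector of norm at most $\sqrt2\gamma/(16\rho)$. By (B2), $\zeta$ is a sum of $b'\ge b$ independent centered terms of norm at most $4\sqrt2L\rho/b'\le6L\rho/b'$. With $\eta=1/(5L)$ and $\Pi$ the projection onto $\mathcal Y$, run
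\[
y_t=\Pi(x_t-\eta\widehat V(x_t)),\qquad x_{t+1}=\Pi(x_t-\eta\widehat V(y_t)),\qquad 1\le t\le n.
\]
Let $(\bar w,\bar\delta)$ be the average of the $y_t$, and return $\bar w$.

Write $\zeta'_t$ and $\zeta_t$ for the noise at $x_t$ and $y_t$. By Lemma~\ref{lem:pin}, except with probability $\cO(n)e^{-\ell}$,
\begin{equation}\label{eq:noise}
\|\zeta_t\|,\|\zeta'_t\|\le\frac{6L\rho}{\sqrt n},\qquad\Big\|\sum_t\zeta_t\Big\|\le6L\rho,\qquad\Big|\sum_t\ip{\zeta_t}{y_t-x_1}\Big|\le6\sqrt2L\rho^2.
\end{equation}
For $y\in\mathcal Y$, put $D_t=\frac12\|x_t-y\|^2$. The two projections give
\begin{align*}
\eta\ip{\widehat V(y_t)}{x_{t+1}-y}&\le D_t-D_{t+1}-\tfrac12\|x_{t+1}-x_t\|^2,\\
\eta\ip{\widehat V(x_t)}{y_t-x_{t+1}}&\le\tfrac12\big(\|x_{t+1}-x_t\|^2-\|y_t-x_{t+1}\|^2-\|y_t-x_t\|^2\big).
\end{align*}
Adding them,
\begin{align*}
\eta\ip{\widehat V(y_t)}{y_t-y}&\overset{\rm(a)}\le D_t-D_{t+1}+\tfrac{\eta^2}2\|\widehat V(y_t)-\widehat V(x_t)\|^2-\tfrac12\|y_t-x_t\|^2\\
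&\overset{\rm(b)}\le D_t-D_{t+1}+\eta^2\|\zeta_t-\zeta'_t\|^2,
\end{align*}
where (a) is Young's inequality and (b) uses $9L^2\eta^2\le\frac12$. Sum over $t$ and apply \eqref{eq:noise}. Simultaneously for all $y\in\mathcal Y$,
\[
\frac1n\sum_t\ip{V(y_t)}{y_t-y}\le\frac{(5+29+17)L\rho^2}{n}+2\sqrt2\rho\|\beta\|\le\frac\gamma2.
\]
The three constants come from $D_1$, the squared noise and the linear noise, in that order. By convexity-concavity, $\Psi(\bar w,\delta)-\Psi(w,\bar\delta)\le\gamma/2$ for all $(w,\delta)\in\mathcal Y$. Now \eqref{eq:sandwich} gives $h_z(\bar w)\le h_z(w)+\gamma$.
\end{proof}

\subsection{Descent and Stationarity}
In this subsection $\epsilon<8L\rho$, and we suppose that none of the exceptional events above occurs. The hypothesis of Theorem~\ref{thm:main} gives
\begin{equation}\label{eq:mu}
\mu\le L/4,\qquad\mu^2\ge512LM\rho.
\end{equation}
Hence $2M\rho\le\mu/8$ and $8M\rho^3\le\gamma_1\le\gamma_0\le L\rho^2$. Algorithm~\ref{alg} calls \texttt{Ball} only when $\theta<\mu/4$, in which case $\nabla^2F(z)\succeq-\frac{3\mu}8I$. Lemma~\ref{lem:ball} therefore applies to every call.

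\begin{lemma}[Descent]\label{lem:desc}
The moves of $z$ in Algorithm~\ref{alg} split into at most $J=64\Delta/(\mu\rho^2)$ pieces of length at most $\rho$.
\end{lemma}
\begin{proof}
Consider a curvature step, of length $r=96L\rho/\mu\ge\rho$. Lemma~\ref{lem:eig} gives $v^\top\nabla^2F(z)v\le-\mu/8$. The choice of sign gives $\ip{\nabla F(z)}{v}\le\gamma_0/(16\rho)\le L\rho$. Thus
\[
f(z+rv)-f(z)\overset{\rm(a)}\le F(z+rv)-F(z)+L\rho r
\overset{\rm(b)}\le r\Big(2L\rho-\frac{\mu r}{16}+\frac{Mr^2}6\Big)
\overset{\rm(c)}\le-L\rho r.
\]
Here (a) is Lemma~\ref{lem:sharp} and (b) is Taylor's theorem. Step (c) uses $\mu r/16=6L\rho$, and $Mr^2/6\le3L\rho$ from \eqref{eq:mu}. The move has $\lceil r/\rho\rceil\le2r/\rho$ pieces, so the average decrease per piece is at least $L\rho^2/2\ge\mu\rho^2/64$.

A move to $\bar w$ is a single piece. Since $h_z(\bar w)\le f(z)+\gamma_0$ and $\|\bar w-z\|>\rho/4$, it decreases $f$ by at least $\mu\rho^2/32-\gamma_0=\mu\rho^2/64$. The total decrease is at most $\Delta$.
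\end{proof}

\begin{lemma}[Stationarity]\label{lem:stat}
The output of Algorithm~\ref{alg} satisfies $\G(\hat w)\le2\mu\rho\le\epsilon$.
\end{lemma}
\begin{proof}
By strong convexity, both $\bar w$ and $\hat w$ lie within $(4\gamma_0/\mu)^{1/2}=\rho/4$ of the minimizer of $h_z$ on the ball. The exit test then gives $\|\hat w-z\|\le3\rho/4$.

Put $t=\mu\rho/L\le\rho/4$, and suppose that $D=\|\prox(\hat w)-\hat w\|>t$. Let $y$ be the point at distance $t$ from $\hat w$ on the segment to $\prox(\hat w)$. It lies in the ball, where $\frac\mu2\|\cdot-z\|^2$ is $\mu\rho$-Lipschitz. Hence
\[
f(y)\ge f(\hat w)-\gamma_1-\mu\rho t=f(\hat w)-\tfrac{17}{16}Lt^2.
\]
On the other hand, $f+L\|\cdot-\hat w\|^2$ is $L$-strongly convex, so its minimum is at most $f(\hat w)-LD^2/2$. Convexity along the segment gives $f(y)+Lt^2\le f(\hat w)-LtD/2$. Thus $f(y)\le f(\hat w)-\frac32Lt^2$, a contradiction. So $\G(\hat w)=2LD\le2\mu\rho$.
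\end{proof}

\subsection{Convergence under Full and Partial Client Participation}
\begin{proof}[Proof of Theorem~\ref{thm:main}]
We first bound $\mathsf E$ and $\mathsf Q$ in the absence of exceptional events.

\emph{Case $\epsilon<8L\rho$.} The output is correct by Lemma~\ref{lem:stat}. Put $\kappa=L/\mu=32L\rho/\epsilon\ge4$. By Lemma~\ref{lem:desc}, the loop runs at most $J+1$ times, where $J=\cO(\Delta/(\epsilon\rho))$. The costs are as follows.
\begin{itemize}
\item Each pass through the loop has $\mathsf E=\tO(\kappa)$ and $\mathsf Q=\tO(\kappa^2)$, by Lemmas~\ref{lem:eig} and \ref{lem:ball}.
\item Tracking has $\mathsf E=\tO(J+1)$ and $\mathsf Q=\tO(J+1+(\sigma^2+JL\rho\bar\sigma)/\epsilon^2)$, by Lemma~\ref{lem:track}.
\item The last line has $L\rho^2/\gamma_1=16\kappa^2$. By Lemma~\ref{lem:ball}, and Lemma~\ref{lem:track} for a single point, it has $\mathsf E=\tO(\kappa^2)$ and $\mathsf Q=\tO(\kappa^4\bar\sigma^2/(L\rho)^2)$.
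\end{itemize}
Since $J\kappa=\cO(L\Delta/\epsilon^2)$, the totals satisfy
\begin{equation}\label{eq:cost}
\mathsf E=\tO\Big(1+\frac{L\bar\Delta}{\epsilon^2}\Big),\qquad
\mathsf Q=\tO\Big(1+\frac{L\bar\Delta+\sigma^2}{\epsilon^2}+\frac{L\Delta\bar\sigma}{\epsilon^3}+\frac{L^2\rho^2\bar\sigma^2}{\epsilon^4}\Big).
\end{equation}

\emph{Case $\epsilon\ge8L\rho$.} At termination $\|\nabla F(z)\|\le5\epsilon/16$, so $\G(z)\le7\epsilon/8$ by Lemma~\ref{lem:sharp}. By the same lemma, each step of length $r=\epsilon/(16L)$ changes $f$ by at most
\[
r\big(-\epsilon/4+\epsilon/16+Lr/2+L\rho\big)\le-r\epsilon/32.
\]
There are thus at most $512L\Delta/\epsilon^2$ steps, and Lemma~\ref{lem:track} again gives \eqref{eq:cost}.

\emph{Full participation.} An exchange of size $b$ needs at most $\lceil bm/N\rceil$ minibatches from each client. It therefore takes at most $k=\lceil bm/(NK)\rceil$ rounds. In the second case only batches for $F$ occur, so $m$ can be replaced by $1$.

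\emph{Partial participation.} The server keeps an exchange open until every client has been active $k$ times. Participation is independent of the minibatches, so the law of the batch is unchanged. Over $\lceil8(k+\ell)N/S\rceil$ rounds, the number of activations of a client is binomial with mean at least $8(k+\ell)$. By Chernoff's bound, the exchange finishes in this time except with probability $Ne^{-\ell}$. For every $S$, the total is thus $\cO(\ell\mathsf EN/S+m\mathsf Q/(KS))$ rounds, which gives \eqref{eq:rounds}.

\emph{Failure probability.} The bounds on the number of calls hold up to the first exceptional event. By a union bound, such an event occurs with probability at most $e^{-\ell}$ times a fixed polynomial in $\ell$, $N$, $\log(2d)$ and $1+L\bar\Delta/\epsilon^2$. This is at most $p$ for $\ell=\lceil C\log(2dN(1+L\bar\Delta/\epsilon^2)/p)\rceil$, with $C$ a large absolute constant.

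\emph{Rate.} Take $\epsilon^2$ equal to the right side of \eqref{eq:rate}, with large enough hidden factors. Then $\epsilon$ is admissible, $L\bar\Delta/\epsilon^2\le R$, and the terms of \eqref{eq:rounds} with negative powers of $\epsilon$ sum to at most $R/2$. If the remaining term $\tO(N/S)$ is also at most $R/2$, we are done. Otherwise return $w^0$. Since $L\|\prox(w^0)-w^0\|^2\le\Delta$, we have $\G(w^0)^2\le4L\Delta=\tO(NL\Delta/(SR))$.
\end{proof}

\section{Proofs of the Lower Bounds}\label{app:lower}
We take $w^0=0$ throughout. For a random instance, it suffices to bound the probability on average over the instance.

\begin{proof}[Proof of Theorem~\ref{thm:lower}(a)]
Assume $\sigma>0$, and set
\[
\nu^2=\frac{Lm\sigma}{4\rho\sqrt T}\le L^2,\qquad s=\frac{\nu\rho}{2Lm}\le\frac\rho2,\qquad\text{so that}\quad\nu s=\frac{\sigma}{8\sqrt T}.
\]
Draw $a$ uniformly from $\{-s,s\}^m$. Give every client of group $j$ the minibatch loss $\frac\nu2(w_j-a_j)^2+\sigma\xi w_j$, where $\xi\sim\mathcal N(0,1)$. The assumptions hold for every $M\ge0$, and
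\[
f(w)=\frac{\nu}{2m}\sum_{j=1}^m(|w_j-a_j|+\rho)^2,\qquad f(0)-\inf f=\nu\rho s+\frac{\nu s^2}2\le L\rho^2.
\]

Reveal to the algorithm the participation schedule and the value $-\nu a_j+\sigma\xi$ of each minibatch that it could draw. This determines all its gradients. Group $j$ supplies $T$ such values in expectation. Flipping $a_j$ therefore changes the law of the data by Kullback--Leibler divergence $2T\nu^2s^2/\sigma^2=1/32$. By Pinsker's inequality, the total variation distance is at most $1/8$. Hence $\mathbb P(\hat w_ja_j\le0)\ge7/16$ for each $j$. The fraction $X$ of such coordinates satisfies
\[
\mathbb P(X\ge1/8)\ge\frac{7/16-1/8}{7/8}>\frac13.
\]

Let $q=\prox(\hat w)$ and suppose $\hat w_ja_j\le0$. If $q_j=a_j$, then $2L|\hat w_j-q_j|\ge2Ls=\nu\rho/m$. If $q_j\ne a_j$, optimality gives $2L|\hat w_j-q_j|=\frac\nu m(|q_j-a_j|+\rho)\ge\nu\rho/m$. So $X\ge1/8$ implies $\G(\hat w)^2\ge\nu^2\rho^2/(8m)=L\rho\sigma/(32\sqrt T)$.
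\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}(b)]
Assume $M>0$. We hide a small bump at distance $\rho$ from the minimizer of a quadratic, a classical device in oracle lower bounds \cite{ny}. Let $\chi(y)=(1-4\|y\|^2)_+^3$. Let $c_0\ge16$ be an absolute constant that bounds both $\|\nabla^2\chi\|$ and the Lipschitz constant of $\nabla^2\chi$. Put
\[
\omega=\min\big\{1/c_0,\sqrt{M\rho/(c_0L)}\big\},\qquad\nu=\omega L,\qquad s=\omega\rho.
\]
For $v$ uniform on the unit sphere, give every client the noiseless loss
\[
F(x)=\tfrac\nu2\|x\|^2+\nu\rho s\,\chi(x/\rho-v).
\]
The Hessian of the bump has norm at most $c_0\omega\nu\le\nu$ and Lipschitz constant at most $c_0\omega^2L/\rho\le M$. So $F$ is convex and satisfies the assumptions. Also $f$ is convex, and $f(0)-\inf f\le\nu\rho s\le L\rho^2$. On the support of the bump, $\ip xv\ge\rho/2\ge\|x\|/3$.

Run the algorithm on the loss $\frac\nu2\|x\|^2$. It makes at most $2RKS$ queries, and these and its output are independent of $v$. By Lemma~\ref{lem:cap}, with probability at least $1-(2RKS+1)e^{-d/8192}\ge1/2$, no query meets the bump and $\ip{\hat w}v\ge-\|\hat w\|/64$. On this event the run on $F$ is identical. We show that then $\G(\hat w)>Ls/16$. This suffices, since $L^2s^2\ge\B/c_0^2$.

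Write $\tilde f=(f-\nu\rho^2/2)/(\nu\rho)$ and $w^\circ=-sv/2$, and let $\|x-w^\circ\|\le\rho$. Off the bump we use $\|x\|\le\rho+s/2$. On the bump, $\|x\|^2\le\rho^2-s\ip xv\le\rho^2-s\rho/2$. Both cases give $F(x)\le\nu\rho^2/2+\frac34\nu\rho s$, so $\tilde f(w^\circ)\le\frac34s$.

Suppose that $\G(\hat w)\le Ls/16$. Then $q=\prox(\hat w)$ is within $s/32$ of $\hat w$. Let $u=\max\{s,\|q\|\}$. A radial perturbation shows that $\tilde f(q)\ge\|q\|$. If $\|q\|\le s$, then $\|\hat w\|\le2s$ and so $\ip qv\ge-s/16$. In that case the perturbation $\rho v$ gives
\[
\tilde f(q)\ge\ip qv+s\chi(q/\rho)\ge-s/16+s(1-12\omega^2)\ge\tfrac78s.
\]
In both cases $\tilde f(q)-\tilde f(w^\circ)\ge u/8$, while $\|q-w^\circ\|\le3u/2$. The convex function $f$ has a subgradient of norm $\G(\hat w)$ at $q$. Hence $\G(\hat w)\ge\nu\rho/12=Ls/12$, a contradiction.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:span}]
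Take $F_1(x,y)=\frac L4x^2+\frac c2y^2$ and $F_2(x,y)=-\frac{L\rho}2x$, with $c\in\{0,L\}$. On the axis $y=0$, all gradients are parallel to the axis and do not depend on $c$. The output is therefore $(\hat x,0)$, with the same law for both values of $c$. (A zero gradient is understood to give a zero perturbation.) On the axis,
\[
2f(x,0)=\max_{|t|\le\rho}\Big\{\frac L4(x+t)^2+\frac c2(\rho^2-t^2)\Big\}-\frac{L\rho}2(x-\rho),
\]
so $f(\cdot,0)$ is $\frac L4$-strongly convex. For $c=0$, the maximum is $\frac L4(|x|+\rho)^2$, and the minimizer is $x^\star=0$. For $c=L$ and $|x|\le\rho$, the maximum is $\frac L2(x^2+\rho^2)$, and $x^\star=\rho/2$.

Since $f$ is convex and even in $y$, its minimum is attained on the axis, the initial gap is at most $L\rho^2/16$, and $\prox(\hat w)=(q,0)$ for some $q$. Strong convexity gives $|q-x^\star|\le4\G(\hat w)/L$. Therefore $|\hat x-x^\star|\le9\G(\hat w)/(2L)$. For one of the two values of $c$, we have $|\hat x-x^\star|\ge\rho/4$ with probability at least $1/2$, and then $\G(\hat w)\ge L\rho/18$.
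\end{proof}

\end{document}
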